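# Additive Queries Without a Degree Promise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grebinski and Kucherov reconstruct an $n$-vertex graph of maximum degree $d$ from $O(dn)$ non-adaptive edge-counting queries. We show that the hypothesis on the graph can be dropped: $O(dn)$ non-adaptive queries give, in *every* simple graph, the neighbourhoods of all vertices of degree at most $d$. The optimal number is $\Theta(dn\log(en/d)/\log n)$ for all $1\le d\le n$. Designs of the product form used by Grebinski and Kucherov cannot achieve this for constant $d$. On bipartite graphs with given degrees on one side, and for $d\le n^{1/5}$, we prove that their optimal size is $\Theta(dn(1+\log\log n/\log(d+1)))$. Our main tool is that the product of the adjacency matrix with any vector of $O(\log n)$-bit integers can be computed exactly from $O(n)$ non-adaptive queries, where binary expansion uses $O(n\log n)$. We also deduce a randomized non-adaptive algorithm that finds a spanning forest with $O(n\log^2 n)$ queries. This is optimal by a theorem of Nelson and Yu.

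## 1 Introduction and Definitions

Let $G$ be an unknown simple graph on $V=\{1,\dots,n\}$. An *additive query* names a set $S\subseteq V$ and returns the number $\mu(S)$ of edges inside $S$. An algorithm is *non-adaptive* if it fixes all its queries before seeing any answer. Algorithms are deterministic unless stated otherwise, and logarithms are binary.

It is convenient to work with matrices. A *rectangle query* to a matrix $A$ returns $x^TAy$ for two $(0,1)$-vectors $x,y$. If $A$ is the adjacency matrix of $G$ and $x,y$ are the incidence vectors of $X,Y\subseteq V$, checking one edge at a time gives
$$x^TAy=\mu(X\cup Y)+\mu(X\cap Y)-\mu(X\setminus Y)-\mu(Y\setminus X).\tag{1}$$
So the two kinds of query are equivalent up to a constant factor, as was observed in [9].

Grebinski and Kucherov [9] proved that $O(dn)$ non-adaptive queries reconstruct a graph of maximum degree $d$. The bound was extended to $d$-degenerate graphs by Grebinski [8], and Choi and Kim [7] settled the case of graphs with a given number of edges. All these results assume that the whole graph is sparse. The central step of [9], its Theorem 4, concerns bipartite graphs whose degrees are bounded on one side only. Even there, every row of the matrix must be sparse, because the rows are added together and later separated by a detecting matrix.

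We ask how much of this promise is needed. The *$d$-neighbourhood problem* is to find, in an arbitrary graph, all vertices of degree at most $d$ together with their neighbourhoods. With two rounds, one can ask for the degrees and then apply [9] to the sparse rows. In one round, the best bound we can extract from the literature comes from treating each vertex separately with the separating matrices of [9]. For constant $d$ it is $O(n\log n)$.

We prove that the promise can be removed at the cost of a constant factor (Theorem 2). The method has to change, however. The designs of [9] for bounded degree graphs and for trees are *products*: they query every pair from a list of row sets and a list of column sets. For constant $d$, we show that the best product design for the bipartite problem without the promise has size $\Theta(n\log\log n)$ (Theorem 3).

Our construction rests on a statement about arbitrary real matrices. Computing $Aw$ for a $(0,1)$-vector $w$ takes $n$ rectangle queries. For a vector of $(\log n)$-bit integers, binary expansion takes $n\log n$. Apers et al. [2] describe the result of [9] as saving this logarithm for sparse matrices, and make the saving a key to their cut query algorithms. We show that it can be saved for every matrix (Theorem 1). This is an effect of amortization. For a single real row and $w=(1,\dots,n)$, at least $\log n$ queries are necessary, since they must distinguish any two columns.

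Section 2 proves the matrix statement. Section 3 treats the $d$-neighbourhood problem and product designs. Section 4 considers cores, trees, general graphs and spanning forests. Section 5 shows a limit of the technique.

## 2 Simulating Integer Weights

We begin with the information-theoretic bound. Let $1\le b\le n/2$, and consider bipartite graphs with sides of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. If $w$ is the incidence vector of one side, $Aw$ takes $2^{\Omega(n\log n)}$ values. If $w$ equals $1,2,\dots,2^{b-1}$ on $b$ vertices of one side and zero elsewhere, $Aw$ takes $2^{\Omega(nb)}$ values. A query has at most $n^2$ answers. Hence some $b$-bit vector $w$ requires
$$\Omega\bigl(n(1+b/\log n)\bigr)\tag{2}$$
queries, even adaptively. We shall meet this bound for every $w$.

### 2.1 Weights on the Rows

The first lemma simulates many weighted sums when their supports are disjoint. Lindström's detecting matrices [11] do this up to triangular error terms, which disappear only when all the unknowns are recovered. We need an exact version, and use the standard inversion of line sums in a finite plane.

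**Lemma 1** *Let a set of items be partitioned into blocks $B_1,\dots,B_g$, and let each item $v$ have an integer weight $x_v$ with $|x_v|\le\sqrt g$. There are $O(g)$ sets of items such that, for any real values $z_v$, each sum $\sum_{v\in B_a}x_vz_v$ is a fixed linear combination of the sums of $z$ over these sets.*

**Proof:** Let $H=\lfloor\sqrt g\rfloor$, and choose a prime $q$ between $2\lceil\sqrt g\rceil$ and $4\lceil\sqrt g\rceil$. Identify the block indices with distinct points of $\mathbb F_q^2$. Assign to each $v\in B_a$ any $x_v+H\le q$ distinct non-vertical lines through $a$.

For a line $\ell$, let $S_\ell$ be the set of items to which $\ell$ is assigned. Let $T_a$ be the set of items outside $B_a$ that have an assigned line through $a$. Consider the vector
$$\sum_{\ell\ni a}\mathbf 1_{S_\ell}-\mathbf 1_{T_a}-H\,\mathbf 1_{B_a}.$$
At an item $v\in B_a$ it equals $x_v$. An item outside $B_a$ has at most one assigned line through $a$, so there the vector vanishes. We have used at most $q^2+2g=O(g)$ sets. □

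### 2.2 Idempotents with Constant Diagonal

Weights on the columns are harder, because all rows use the same columns. We first construct small banded matrices. Sparse projections with constant diagonal are familiar from the "spectral tetris" construction of tight frames [6]. We need a version over the rationals, but it need not be symmetric.

**Lemma 2** *Let $r,D$ be positive integers with $\lambda=r/D\in[1/3,1/2]$. There is a $D\times D$ matrix $M$ with $M^2=M$ such that*

1. *every diagonal entry equals $\lambda$;*
2. *$M_{ab}=0$ whenever $|a-b|\ge7$;*
3. *all entries are multiples of $1/D$ of absolute value at most $1$.*

**Proof:** Divide $(0,r)$ in two ways: into cells $I_a=((a-1)\lambda,a\lambda)$, $1\le a\le D$, and into unit intervals $J_j=(j-1,j)$, $1\le j\le r$. Since $\lambda\le1/2$, each $J_j$ contains a whole cell $I_{a(j)}$.

Let $U_{aj}$ be the length of $I_a\cap J_j$. Let $R_{ja}=1$ if $U_{aj}>0$, and $R_{ja}=0$ otherwise. Let $E$ be the $D\times r$ matrix whose $j$-th column is the unit vector $e_{a(j)}$. Then $RE=I$. The matrix $\Gamma=RU$ is tridiagonal with unit diagonal. Its other entries lie in $[0,1/2]$, because at most one cell meets two given unit intervals. Put
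$$L=U+E(I-\Gamma),\qquad M=LR.$$
Then $RL=I$, so $M^2=M$.

We have $(UR)_{aa}=\sum_jU_{aj}=\lambda$. The $a$-th diagonal entry of $E(I-\Gamma)R$ vanishes unless $a=a(j)$ for some $j$, and in that case it is $1-\Gamma_{jj}=0$. This proves 1.

If $L_{aj}\ne0$, then $I_a$ meets $J_j$ or lies in $J_{j-1}$ or $J_{j+1}$. Thus $M_{ab}\ne0$ implies that $I_a$ and $I_b$ meet a common open interval of length 2. Then $(|a-b|-1)\lambda<2$, which gives 2.

Finally, the entries of $L$ are multiples of $1/D$ of absolute value at most $1/2$, and each column of $R$ contains at most two 1's. This gives 3. □

The next lemma is the heart of the construction. It makes many diagonal $(0,1)$-matrices act as prescribed scalars, while losing only a constant factor in dimension. Its conclusion has the form of the Knill–Laflamme conditions for quantum codes [10], and the proof uses a single check digit.

**Lemma 3** *Let $\lambda_i=r_i/D_i\in[1/3,1/2]$ for $i$ in a finite index set, and put $\Delta=\prod_iD_i$. There are an integer $m$ with $\Delta/7\le m\le\Delta$, a $\Delta\times m$ integer matrix $X$ with entries of absolute value at most $\Delta$, a rational $m\times\Delta$ matrix $C$, and vectors $f_i\in\{0,1\}^\Delta$ such that*
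$$CX=I,\qquad C\,\mathrm{diag}(f_i)\,X=\lambda_iI\quad\text{for all } i.\tag{3}$$

**Proof:** Take $M_i$ from Lemma 2. The rows of $D_iM_i$ and $D_i(I-M_i)$ together span $\mathbb Q^{D_i}$. Choose a basis among them as the rows of a matrix $X_i$. Its entries are integers of absolute value at most $D_i$. Its rows are left eigenvectors of $M_i$ with eigenvalue 1 or 0, so $X_iM_iX_i^{-1}$ is a diagonal $(0,1)$-matrix.

Let $\Omega=\prod_i\{1,\dots,D_i\}$ and $\tilde X=\bigotimes_iX_i$. Let $\tilde M_i$ be the tensor product with $M_i$ in position $i$ and identity matrices elsewhere. Then
$$\tilde M_i=\tilde X^{-1}\,\mathrm{diag}(f_i)\,\tilde X$$
for some $f_i\in\{0,1\}^\Omega$.

Partition $\Omega$ according to the sum of the coordinates modulo 7, and let $\Omega_0$ be a largest class. A non-zero off-diagonal entry of $\tilde M_i$ joins two tuples that differ only in coordinate $i$, and by at most 6. Such tuples lie in different classes. Therefore the principal submatrix of $\tilde M_i$ on $\Omega_0$ is $\lambda_iI$. Take $m=|\Omega_0|$, let $X$ consist of the columns of $\tilde X$ indexed by $\Omega_0$, and let $C$ consist of the corresponding rows of $\tilde X^{-1}$. □

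We use (3) as follows. Let $A$ be an $m\times N$ matrix. Suppose that for each column $u$ we have a vector $f^{(u)}$ with $C\,\mathrm{diag}(f^{(u)})X=\theta(u)I$. For $1\le k\le\Delta$, let $x_k^T$ be the $k$-th row of $X$, and put $y_k(u)=f^{(u)}_k$. Then
$$C\,\bigl(x_k^TAy_k\bigr)_{k\le\Delta}=\sum_uC\,\mathrm{diag}(f^{(u)})\,XAe_u=A\theta.\tag{4}$$
So $A\theta$ is obtained from at most $7m$ bilinear forms.

### 2.3 Weights on the Columns

One application of Lemma 3 with $(0,1)$-vectors gives only polylogarithmically many weights before $\Delta$ exceeds the number of rows. We reach polynomially many by applying it twice.

**Definition 2.1** *Let $\Sigma,\Sigma'$ be finite sets of integers. We say that $\Sigma$* simulates *$\Sigma'$ with* ratio *$\rho$ and* size *$s$ if there is a positive integer $m\le s$ with the following property. For every $N$ and every $w\in(\Sigma')^N$ there are at most $\rho m$ pairs $(x,y)$, with $x\in\mathbb Z^m$, $\|x\|_\infty\le s$ and $y\in\Sigma^N$, such that for $A\in\mathbb R^{m\times N}$ the vector $Aw$ is a fixed linear function of the numbers $x^TAy$.*

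**Lemma 4** *If $\Sigma$ simulates $\Sigma'$ with ratio $\rho_1$ and size $s_1$, and $\Sigma'$ simulates $\Sigma''$ with ratio $\rho_2$ and size $s_2$, then $\Sigma$ simulates $\Sigma''$ with ratio $\rho_1\rho_2$ and size $s_1s_2$.*

**Proof:** Let $m_1,m_2$ be the two row numbers. Split a matrix $A$ with $m_1m_2$ rows into blocks $A_1,\dots,A_{m_1}$ of $m_2$ rows. To find $Aw$, it suffices to know $x^TA_jy$ for every $j$ and each of the at most $\rho_2m_2$ pairs $(x,y)$ of the second simulation.

For one such pair, these numbers form the vector $By$, where $B$ has rows $x^TA_j$. The first simulation computes $By$ from at most $\rho_1m_1$ numbers $x'^TBy'=(x'\otimes x)^TAy'$. □

**Lemma 5** *Let $z\ge2$ be an integer and let $P$ be the product of the primes $p\le z$. Then $\{0,1\}$ simulates $\{0,\dots,P-1\}$ with ratio $168$ and size $e^{(1+o(1))z}$ as $z\to\infty$.*

**Proof:** Put $t=\lceil z^{2/3}\rceil$. We compose three simulations.

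(a) *$\{0,1\}$ simulates $\{-t,\dots,t\}$.* Apply Lemma 3 to the fractions $\lambda_i=(5t+i)/(12t)$, $-t\le i\le t$. With $f^{(u)}=f_{w(u)}$, formula (4) gives $(Aw+5tA\mathbf 1)/(12t)$. The $m$ further pairs $(e_v,\mathbf 1)$ give $A\mathbf 1$. The ratio is 8 and the size is $(12t)^{2t+1}=e^{o(z)}$.

(b) *$\{-t,\dots,t\}$ simulates $\{-z^2,\dots,z^2\}$.* Write each weight with three digits from $\{-t,\dots,t\}$ in base $2t+1$. This is possible because $((2t+1)^3-1)/2\ge z^2$. The ratio is 3 and the size is 1.

(c) *$\{-z^2,\dots,z^2\}$ simulates $\{0,\dots,P-1\}$.* Apply Lemma 3 to $\lambda_p=\lfloor p/2\rfloor/p$ for the primes $p\le z$. The integer $P\lambda_p$ is invertible modulo $p$ and divisible by all the other primes up to $z$. By the Chinese remainder theorem, each $\ell\in\{0,\dots,P-1\}$ satisfies
$$\frac{\ell}{P}=\sum_pb_p\lambda_p-c$$
for some integers $0\le b_p<p$ and $0\le c\le z^2$. The vector $f=\sum_pb_pf_p-c\mathbf 1$ has entries in $\{-z^2,\dots,z^2\}$, and (3) gives $C\,\mathrm{diag}(f)X=(\ell/P)I$. Hence (4) yields $Aw/P$. The ratio is 7 and the size is $P$.

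The prime number theorem gives $P=e^{(1+o(1))z}$, and Lemma 4 completes the proof. □

It remains to remove the weights that these simulations put on the rows.

**Theorem 1** *Let $m,N,b\ge1$, and let $w\in\mathbb Z^N$ satisfy $\|w\|_\infty\le2^b$. There is a set of*
$$O\bigl(m(1+b/\log(m+1))\bigr)$$
*rectangle queries such that, for every real $m\times N$ matrix $A$, the vector $Aw$ is a fixed linear function of the answers. The queries and the linear function can be computed in time polynomial in $m,N,b$.*

**Proof:** For $m$ below an absolute constant, use binary expansion. Otherwise apply Lemma 5 with $z=\lfloor(\ln m)/4\rfloor$. For large $m$ we have $P\ge m^{1/5}$, and the size satisfies $s\le m^{1/3}$. Let $m_0\le s$ be the row number of this simulation.

Suppose first that $0\le w(u)<P$ for all $u$. After padding with zero rows, split $A$ into $g=\lceil m/m_0\rceil$ blocks $A_a$ of $m_0$ rows. Note that $g\ge s^2$. For each of at most $168m_0$ pairs $(x,y)$, we need the $g$ numbers $x^TA_ay$. These are sums of the entries of $Ay$ over disjoint blocks, with weights of absolute value at most $s\le\sqrt g$. Since $y$ is a $(0,1)$-vector, Lemma 1 obtains them from $O(g)$ rectangle queries. The total is $O(m_0g)=O(m)$.

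In general, write $w+2^b\mathbf 1$ in base $P$. Treat its $O(1+b/\log m)$ digit vectors separately, and spend $m$ more queries on $A\mathbf 1$. All steps are explicit, and the matrices to be inverted have order and entries at most $m$. □

By (1) and (2), the bound is optimal in the worst case over $w$ for adjacency matrices of simple graphs, whenever $b\le n/2$.

## 3 Reconstructing Low-Degree Neighbourhoods

### 3.1 An Optimal Design

For the lower bound, put $d'=\min(d,\lfloor n/4\rfloor)$. Let each of $\lfloor n/2\rfloor$ vertices choose $d'$ neighbours among the remaining vertices. This gives at least $(n/2d')^{d'\lfloor n/2\rfloor}$ graphs, all of which must be distinguished. Since $d'\log(n/2d')=\Omega(d\log(en/d))$, the $d$-neighbourhood problem needs $\Omega(dn\log(en/d)/\log n)$ queries, even adaptively.

**Theorem 2** *For $1\le d\le n$, the non-adaptive complexity of the $d$-neighbourhood problem is*
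$$\Theta\!\left(\frac{dn\log(en/d)}{\log n}\right).$$
*There is also a solution with $O(dn)$ non-adaptive queries that is constructed and decoded in polynomial time.*

**Proof:** There are $K\le(en/d)^d$ subsets of $V$ of size at most $d$. Choose the $w(u)$ independently and uniformly in $\{1,\dots,K^2\}$. Two given subsets have the same weight with probability at most $K^{-2}$. So for some $w$, all $K$ weights are distinct.

Compute $A\mathbf 1$ and $Aw$ by Theorem 1. The first vector identifies the vertices $v$ of degree at most $d$. For each of them, $(Aw)_v$ determines the neighbourhood. The cost is as claimed, since $d\log(en/d)\ge\log n$.

For the explicit solution we use power sums, as in [4]. Take a prime $p$ with $n<p\le2n$, and put $w_j(u)=u^j\bmod p$ for $0\le j\le d$. Each product $Aw_j$ costs $O(n)$ queries. For a vertex of degree $k\le d$, we learn $k$ and the first $k$ power sums of its neighbours in $\mathbb F_p$. Newton's identities give the monic polynomial with these neighbours as roots, and we find the roots by trial. □

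### 3.2 Product Designs

We now work in the bipartite setting of [9, Theorem 4], so $A$ is any $n\times n$ $(0,1)$-matrix. We give the row sums away for free, which only strengthens the lower bound.

**Definition 3.1** *A* product design *consists of $(0,1)$-matrices $M_1,M_2$ with $n$ columns and with $k_1,k_2$ rows respectively. Its* size *is $k_1k_2$, and its answers are the entries of $M_1AM_2^T$. It is* $d$-local *if any two $(0,1)$-matrices with the same answers and the same row sums agree in every row of sum at most $d$.*

Counting gives three constraints on a $d$-local design:
$$(dn+1)^{k_1k_2}\ge\binom nd^n,\qquad (d+1)^{k_2}\ge\binom nd,\qquad (n+1)^{k_1}\ge2^n.\tag{5}$$
For the first, let every row have sum $d$. For the second, let the first row have sum $d$ and the others vanish. For the third, let every row be $e_1$ or $e_2$, so that the answers depend only on $M_1Ae_1$.

These constraints allow size $O(dn)$. The further obstruction is arithmetic: each row has to be protected from the others by a prime, and no prime can protect many rows.

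**Lemma 6** *For large $n$, every $1$-local product design with $k_2\le n^{1/4}$ has*
$$k_1\ge\frac{n\log\log n}{8\log n}.$$

**Proof:** Put $L=\lfloor\sqrt n\rfloor$ and $K=\lfloor n^{1/5}\rfloor$.

*Step 1. No integer vector $x$ with $M_1x=0$ and $\|x\|_\infty\le L$ has a coordinate equal to $1$.*

Append a row of 1's to $M_2$, and call the result $M_2'$, with columns $c_1,\dots,c_n$. A set $S$ of column indices is *dissociated* if its subsets have distinct column sums. In that case $|S|\le(k_2+1)\log(n+1)$.

Successively remove $2L$ sets, each a maximal dissociated subset of the indices still present. As $2L(k_2+1)\log(n+1)\le n-2$, two indices $u\ne u'$ survive. By maximality, each of $c_u,c_{u'}$ is a combination, with coefficients in $\{-1,0,1\}$, of the columns of any one removed set. Pairing the removed sets gives $L$ such representations of $c_u-c_{u'}$ with disjoint supports. Hence for every integer $j$ with $|j|\le L$ there is $\zeta_j\in\{-1,0,1\}^n$ with
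$$M_2'\zeta_j=j(c_u-c_{u'}).$$
For $j=1$ we choose $\zeta_1=e_u-e_{u'}$.

Suppose that $x$ is as above, with $x_v=1$. Let $Z$ have rows $\zeta_{x_1},\dots,\zeta_{x_n}$. Then $ZM_2'^T=x(c_u-c_{u'})^T$. So $Z$ has zero row sums, and $M_1ZM_2^T=0$. The positive and negative parts of $Z$ therefore have the same row sums and the same answers. Their $v$-th rows are $e_u$ and $e_{u'}$, contradicting 1-locality.

*Step 2. Call $x\in\mathbb Z^n$ short if $M_1x=0$ and $\|x\|_\infty\le K$. For each $v$, some prime $p_v$ divides $x_v$ for all short $x$.*

Otherwise the $v$-th coordinates of the short vectors have greatest common divisor 1. Choose a short $x^0$ with $x^0_v=k\ge1$. These coordinates generate $\mathbb Z/k\mathbb Z$, so 1 is congruent modulo $k$ to a sum of at most $k-1$ of them. Let $x'$ be the sum of the corresponding short vectors. Then $\|x'\|_\infty\le(k-1)K$, and $x'_v=1+jk$ with $|j|\le K$. The vector $x'-jx^0$ lies in the kernel of $M_1$, has norm at most $2K^2\le L$, and has $v$-th coordinate 1. This contradicts Step 1.

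*Step 3. Counting the primes.*

On $\{0,\dots,K\}^n$, the map $M_1$ takes at most $(nK+1)^{k_1}\le(K+1)^{6k_1}$ values. We find two kinds of subsets on which it is injective.

Let $V_p=\{v:p_v=p\}$. If a short vector $x$ is supported in $V_p$, then $x/p$ is another such vector, so $x=0$ by descent. Thus $M_1$ is injective on $\{0,\dots,K\}^{V_p}$, and
$$|V_p|\le6k_1.\tag{6}$$

Also, $M_1$ is injective on the box $0\le x_v<\min(p_v,K+1)$. Indeed, two points with the same image differ by a short vector whose $v$-th coordinate is smaller than $p_v$ in absolute value, and hence zero. Therefore
$$\sum_v\log\min(p_v,K+1)\le6k_1\log(K+1)\le2k_1\log n.\tag{7}$$

If $k_1>n/(12\sqrt{\log n})$, the lemma holds for large $n$. Otherwise (6) shows that at least $n/2$ indices have $p_v>\sqrt{\log n}$. The left side of (7) is then at least $(n/4)\log\log n$, and the lemma follows. □

The same primes give a matching construction.

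**Theorem 3** *For $1\le d\le n^{1/5}$, the minimum size of a $d$-local product design is*
$$\Theta\!\left(dn\Bigl(1+\frac{\log\log n}{\log(d+1)}\Bigr)\right).$$

**Proof:** We may assume that $n$ is large. By (5), $k_1k_2=\Omega(dn)$ and $k_2=\Omega(d\log n/\log(d+1))$. If $k_2\le n^{1/4}$, Lemma 6 completes the lower bound. If $k_2>n^{1/4}$, the third inequality of (5) gives $k_1k_2\ge n^{5/4}/\log(n+1)$, which is larger still.

For the upper bound, we use [9, Theorem 1]. It provides a $(0,1)$-matrix $M_2$ with $O(d\log n/\log(d+1))$ rows that is injective on $(0,1)$-vectors of sum at most $d$.

Put $R=(d+\log n)^{3/2}$ and $t=\lfloor\log n/(3\log R)\rfloor$, so that $1\le t\le\log n$. There are at least $d+\log n$ primes up to $R$, so we can choose $t$ primes in $(d,R]$. Their product $P$ is at most $n^{1/3}$. Split the rows into $g=\lceil n/t\rceil$ blocks of size at most $t$, and give the rows of each block distinct primes $p_v$ from this list.

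Apply Lemma 1 with the weights $P/p_v\le\sqrt g$, and let its sets be the rows of $M_1$. For any integer vector $z$, the product $M_1z$ determines the sum $\sum_v(P/p_v)z_v$ over each block. It therefore determines every residue $z_v\bmod p_v$.

Take $z=Ay$, where $y$ is a row of $M_2$. If row $v$ of $A$ has sum at most $d$, then $0\le z_v\le d<p_v$, so $z_v$ is known exactly. As $y$ ranges over the rows of $M_2$, these values determine row $v$. Finally, $k_1=O(n/t)=O(n\log(d+\log n)/\log n)$, which gives the stated size. □

## 4 Case Studies

### 4.1 Cores, Trees and General Graphs

The *$(d+1)$-core* of a graph is what remains after repeatedly deleting vertices of degree at most $d$. The leaf removal used for trees in [9] now applies to any graph.

**Corollary 1** *In every simple graph, the queries of either solution in Theorem 2 determine the vertex set of the $(d+1)$-core and all edges with an endpoint outside it.*

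**Proof:** Find a vertex $v$ of current degree at most $d$ and decode its neighbourhood. For each neighbour $u$ and each weight vector $w$ in use, including $\mathbf 1$, subtract $w(v)$ from $(Aw)_u$. This produces the same data for $G-v$, and we repeat. □

When the core is empty, we recover the $O(n)$ bound for trees [9] and the $O(dn)$ bound for $d$-degenerate graphs [8]. The $O(n^2/\log n)$ bound of [9] for general graphs is Theorem 1 with $w(u)=2^u$.

### 4.2 Spanning Forests

Ahn, Guha and McGregor [1] find a spanning forest from random linear measurements. Assadi, Chakrabarty and Khanna [3] showed that $n(\log n)^{O(1)}$ non-adaptive randomized rectangle queries suffice. To our knowledge, the exact order was not known.

The lower bound comes from Nelson and Yu [12]. They prove that a data structure which supports edge insertions and deletions, and outputs a spanning forest with constant probability, needs $\Omega(n\log^3n)$ bits. Their proof is by communication complexity, so it covers non-uniform data structures.

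Suppose that an algorithm makes $k$ non-adaptive queries and succeeds with probability $2/3$. By Hoeffding's inequality and a union bound over all graphs, there is a list of $O(n^2)$ random strings of which at least a fraction $3/5$ succeed on each graph. Storing a random index into this list and the $k$ current answers takes $O(k\log n)$ bits. Hence $k=\Omega(n\log^2n)$.

For the upper bound we follow [1], including the usual fingerprint test for a single sampled edge. The additional point is to sample edges in a way that suits Theorem 1.

A *sample with parameters $(B,\alpha,\beta)$* is obtained as follows. Each vertex receives two uniform labels $h(v),h'(v)\in\{1,\dots,B\}$, enters a set $R$ with probability $\alpha$, and enters a set $S$ with probability $\beta$. All choices are independent. The sample is
$$T=\{(v,u)\in R\times S:\ h(v)=h'(u)\}.$$

**Lemma 7** *For large $n$, there is a list of $O(\log n)$ parameter triples, all with $B\le2n^{3/4}$, with the following property. For every non-empty symmetric set $F\subseteq V\times V$, some triple on the list gives $|T\cap F|=1$ with probability at least $1/256$.*

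The proof is in Appendix A.

**Theorem 4** *A spanning forest of any simple graph can be found, with probability at least $1-1/n$, from $O(n\log^2n)$ randomized non-adaptive additive queries. Success probability $2/3$ requires $\Omega(n\log^2n)$ such queries.*

**Proof:** Only the upper bound remains, and we may assume that $n$ is large. Fix a sample $T$ and an integer vector $w$ with $\|w\|_\infty\le n^4$. The set $T$ is a union of $B$ rectangles $R_c\times S_c$, with disjoint row sets and disjoint column sets. Pad each corresponding submatrix of $A$ with zero rows until it has at least $n^{1/4}$ rows, and apply Theorem 1. We obtain all the row sums $\sum_{u:(v,u)\in T}A_{vu}w(u)$ from
$$\sum_cO(|R_c|+n^{1/4})=O(n)$$
queries. Weighted column sums are obtained in the same way.

Choose independent uniform functions $\rho,\rho':V\to\{1,\dots,n^4\}$. Take the row sums with weights $\mathbf 1,\mathrm{id},\rho'$ and the column sums with weights $\mathbf 1,\mathrm{id},\rho$. For any $W\subseteq V$, they determine
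$$\sigma(f,g)=\sum_{(v,u)\in T}A_{vu}\bigl(\mathbf 1_W(v)-\mathbf 1_W(u)\bigr)f(v)g(u)$$
for $f\in\{\mathbf 1,\mathrm{id},\rho\}$ and $g\in\{\mathbf 1,\mathrm{id},\rho'\}$. Let $F$ consist of the edges leaving $W$, in both orientations. The non-zero coefficients in this sum are exactly those indexed by $T\cap F$.

If $s=\sigma(\mathbf 1,\mathbf 1)$ equals $\pm1$, put $v^*=\sigma(\mathrm{id},\mathbf 1)/s$ and $u^*=\sigma(\mathbf 1,\mathrm{id})/s$. Accept $(v^*,u^*)$ if both are vertices and $\sigma(\rho,\rho')=s\rho(v^*)\rho'(u^*)$. If $|T\cap F|=1$, its unique element is accepted. Otherwise acceptance requires a non-zero polynomial of degree 2 to vanish at $(\rho,\rho')$. By the Schwartz–Zippel lemma this has probability at most $2/n^4$.

Now run Borůvka's algorithm [5] for $O(\log n)$ phases. Each phase has its own independent samples and fingerprints, one for every triple of Lemma 7. All queries are made in advance, and there are $O(n\log^2n)$ of them. In a phase, we test every current component $W$ against every sample of that phase and merge components along accepted edges, discarding edges that close a cycle.

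The sets $W$ depend only on earlier phases. So the probability of any false acceptance is $O(n^{-2})$, and it suffices to analyse a run in which false acceptances are ignored. Call a component *open* if an edge leaves it. Each open component finds such an edge with probability at least $1/256$. If $j$ of them do, the number of open components falls by at least $j/2$. Its expectation is thus multiplied by at most $1-1/512$ in each phase, and is below $n^{-2}$ after $O(\log n)$ phases. □

Theorem 4 also holds for cut queries. The lower bound is unchanged, and $2\mu(S)$ is the sum of the degrees in $S$ minus the size of the cut of $S$.

## 5 Remarks

Theorem 1 uses the same weight vector for all rows. It fails if the rows may have unrelated weights.

**Proposition 1** *There are vectors $w_1,\dots,w_n\in\{1,\dots,n\}^n$ such that at least $(n\log n)/3$ non-adaptive rectangle queries are needed to determine the $n$ numbers $(Aw_v)_v$ for all real $n\times n$ matrices $A$.*

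**Proof:** Let $U$ be the span of $k$ rectangles $xy^T$. They determine $(Aw_v)_v$ only if $w_v$ lies in $U_v=\{w:e_vw^T\in U\}$. The dimensions of the spaces $U_v$ add up to at most $k$, and a space of dimension $j$ contains at most $n^j$ points of $\{1,\dots,n\}^n$. So one list of $k$ rectangles serves at most $n^k$ tuples $(w_1,\dots,w_n)$. There are at most $4^{nk}$ lists. If every tuple is served, then $4^{nk}n^k\ge n^{n^2}$, which gives the bound. □

We have not optimized the constant in Theorem 2, and it is much larger than the 24 obtained in [9] under the degree promise. It remains open whether removing the promise must increase the leading constant. We also do not know the best constant in Theorem 1 for $w=(1,\dots,n)$.

## Appendix A

We prove Lemma 7. Let $B_0$ be the least power of two that is at least $n^{3/4}$. The list consists of the triples $(2^i,1,1)$ with $2^i\le B_0$, together with $(B_0,1,2^{-i})$ and $(B_0,2^{-i},2^{-i})$ for $0\le i\le2\log n$.

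Put $M=|F|$, and let $\deg v$ be the number of pairs of $F$ with first coordinate $v$. By symmetry, this is also the number with second coordinate $v$.

A pair belongs to $T$ with probability $p=\alpha\beta/B$. Given that $(v,u)\in T$, another pair belongs to $T$ with probability $\beta/B$ if its first coordinate is $v$, with probability $\alpha/B$ if its second coordinate is $u$, and with probability $p$ otherwise. Call $(v,u)\in F$ *good* if
$$\beta\deg v\le B/4\qquad\text{and}\qquad\alpha\deg u\le B/4.$$

Suppose that $1/16\le Mp\le1/4$ and that at least $M/4$ pairs are good. By a union bound, each good pair is the only element of $T\cap F$ with probability at least $p/4$. These events are disjoint, so
$$\Pr\{|T\cap F|=1\}\ge Mp/16\ge1/256.$$
It remains to find a triple with these two properties.

If $4M\le B_0$, take $\alpha=\beta=1$ and let $B$ be the least power of two with $B\ge4M$. Then $1/8<Mp\le1/4$, and every pair is good.

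Now let $4M>B_0$, and take $B=B_0$. Call a vertex *heavy* if its degree exceeds $B_0/4$.

Suppose that at least $M/4$ pairs have a second coordinate that is not heavy. Take $\alpha=1$ and the largest $\beta=2^{-i}$ with $Mp\le1/4$. Then $Mp>1/8$. All these pairs are good, since $\beta\deg v\le\beta M\le B_0/4$.

Otherwise, by symmetry, more than $M/2$ pairs have both coordinates heavy. There are at most $4M/B_0$ heavy vertices. Hence $M/2<(4M/B_0)^2$, that is, $M>B_0^2/32$. Take the largest $\alpha=\beta=2^{-i}$ with $Mp\le1/4$. Then $Mp>1/16$ and $\alpha^2\le B_0/(4M)<8/B_0$. For every vertex $v$ and large $n$,
$$\frac{\alpha\deg v}{B_0}\le\frac{\sqrt8\,n}{B_0^{3/2}}\le\sqrt8\,n^{-1/8}\le\frac14,$$
so every pair is good.

In the last two cases $2^i\le16M/B_0\le n^2$ for large $n$, so the chosen triple is on the list. □
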